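# A Short Convergence Proof for the PD-NJ-ODE in Convex Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersson (2024) adapted the PD-NJ-ODE to processes with values in a convex set $Q$ in three ways, and showed that each variant converges to the conditional expectation. We give one short proof for all three. Earlier arguments differentiate the conditional expectation in time and then approximate the derivative. We first replace the target by a smooth function, and differentiate only that. No inverse of the readout, compactness in path space, or estimate on exceptional events is needed. The assumptions of differentiability, of a weight process, and of a growth bound on the penalty disappear as well.

## Contents

1. Introduction
2. Background
3. Technical Considerations
4. Smoothing Approach
5. Dropping the Extra Coordinates
6. Conclusion

## 1. Introduction

Why can a forecasting model still learn the optimal prediction after its output has been pushed into a convex set $Q$? Andersson (2024), which we call *the thesis*, answers this separately for three techniques: projecting onto $Q$, placing softmax weights on the vertices of $Q$, and penalising predictions outside $Q$. Its convergence guarantee consists of its Theorems 10, 15, 19 and 20 and their Monte Carlo counterparts. Each proof modifies that of Krach et al. (2022). The vertex approach takes the most work, since softmax has no inverse on the boundary of the simplex.

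We show that one property is responsible in all three cases: the readout is continuous, and the closure of its range contains $Q$. The excess loss is controlled by a single integral $J$, which is continuous under bounded almost-everywhere convergence of the latent state. A latent state with finitely many values makes $J$ small. Such a state is a limit of smooth ones, and a smooth state solves an ODE that networks can approximate.

Section 2 reviews earlier work, and Section 3 sets up the framework. The theorem and its proof are in Section 4. They use the signature input of Andersson et al. (2024), which includes time and observation counts. Section 5 covers the model without these coordinates, and Section 6 concludes. No result from the NJ-ODE literature is used without proof.

## 2. Background

We first describe the existing convergence proofs, then the ideas that we borrow.

### 2.1 Convergence Proofs and Their Evolution

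Herrera et al. (2021) introduced the neural jump ODE and proved its consistency for Itô diffusions. Krach et al. (2022) treated path dependence by giving the networks a truncated signature of the observations. They write the conditional expectation as a function $F$ of time and the observed path, and assume that $F$ and $\partial_tF$ are continuous. Both are approximated on compact sets of paths, and the error outside these sets is bounded separately. Andersson et al. (2024) extended this to noisy and dependent observations, which we do not consider. For its vertex approach, the thesis applies the same scheme to shifted logarithms of conditional vertex weights.

The closest later work is by Krach et al. (2026). They use $L^p$ approximation and the recurrent state in place of signatures, which weakens continuity to measurability. They still assume that $F$ is the time integral of a square-integrable function, and their readout is an unconstrained network.

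### 2.2 Borrowed Ideas

The orthogonality argument for the loss, the clipping of networks, and the use of a uniform law of large numbers come from Herrera et al. (2021) and Krach et al. (2022). The moment argument in Lemma 2 is well known. That a point-separating algebra approximates measurable functions is classical; Chevyrev et al. (2026, Lemma 2.6) use this for signatures. Kratsios and Papon (2021) study readouts that preserve universality, including convex projections.

Section 5 follows Krach et al. (2026) in relying on recurrence. It stores a sequence in the digits of one number, as in Siegelmann and Sontag (1995); see Kim et al. (2023) for scalar codes in $L^p$ approximation by recurrent networks.

## 3. Technical Considerations

Throughout, $|\cdot|$ is the Euclidean norm and $\odot$ is the coordinatewise product.

### 3.1 Process, Observations and Assumptions

Let $X=(X_t)_{t\in[0,T]}$ be a càdlàg process in a closed convex set $Q\subset\mathbb R^d$, and put $X^*=\sup_t|X_t|$. The *schedule* $S$ consists of a random number $n$, times $0=t_0<\dots<t_n\le T$, and non-zero masks $M_i\in\{0,1\}^d$ with $M_0=(1,\dots,1)$. It is independent of $X$. For $i\le n$, the *history* is

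$$O_i=(t_j,\,M_j,\,M_j\odot X_{t_j})_{0\le j\le i}.$$

Let $\kappa(t)=\max\{i:t_i\le t\}$. The information $\mathcal A_t$ is generated by $O_{\kappa(t)}$, and $\hat X_t=\mathbb E[X_t\mid\mathcal A_t]$.

We write $\mathbb D$ for the càdlàg $(\mathcal A_t)$-adapted processes in $\mathbb R^d$. For $Z\in\mathbb D$, the left limit $Z_{t_i-}$ is a Borel function of $(t_i,O_{i-1})$, as one sees by taking it along rational times. For each $k\ge1$ with $\mathbb P(n\ge k)>0$, put

$$d_k(Z,Z')=\mathbb E\big[\,|Z_{t_k-}-Z'_{t_k-}|\;\big|\;n\ge k\big].$$

Two processes are *indistinguishable* if all these distances vanish.

**Assumption 1** *We have $\mathbb E[(X^*)^2]<\infty$ and $\mathbb E[n]<\infty$. Almost surely, $X_{t_i}=X_{t_i-}$ for $1\le i\le n$.*

**Assumption 2** *For each $k\ge1$ there is $p_k>0$ such that, on $\{n\ge k\}$ and for every coordinate $j$,*

$$\mathbb P(M_{k,j}=1\mid n,t_0,\dots,t_k,M_0,\dots,M_{k-1})\ge p_k.$$

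Assumption 1 follows from Assumptions 3, 5 and 6 of the thesis. Assumption 2 follows from its Assumption 1, with the independence of $M_k$ understood jointly and as including earlier masks.

Some condition involving earlier masks is necessary for uniqueness. If $d=n=2$ and $M_2=M_1$ is uniform on the two unit vectors, then from $t_1$ onwards a prediction can be altered in the hidden coordinate without changing the loss $\Psi$ below. The approximation statement itself will not need Assumption 2.

### 3.2 The Conditional Expectation

Let $\tau(o)$ be the last time in a history $o$, and let

$$\Lambda=\{(t,o):\tau(o)\le t\le T\}.$$

Fixing the length and masks of $o$ gives a locally closed subset of a Euclidean space. As a countable disjoint union of these pieces, $\Lambda$ is locally compact, separable and metrisable.

**Proposition 1** *There is a Borel function $F:\Lambda\to Q$ such that $\hat X_t=F(t,O_{\kappa(t)})$ is a càdlàg version of $\hat X$. For every $S$-measurable time $s\in[t_i,T]$,*

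$$F(s,O_i)=\mathbb E[X_s\mid O_i,S]\quad\text{on }\{i\le n\}.\tag{1}$$

*Almost surely, for $1\le i\le n$,*

$$\hat X_{t_i-}=F(t_i,O_{i-1}),\qquad M_i\odot\hat X_{t_i}=M_i\odot X_{t_i}.\tag{2}$$

**Proof** Let $\nu_o$ be a regular conditional law of the $Q$-valued path $X$ given $O_i=o$. After a change on a null set, $\sup_t|x_t|$ is $\nu_o$-integrable for every $o$. Put $F(t,o)=\int x_t\,\nu_o(dx)$. This point lies in every closed half-space containing $Q$, and hence in $Q$. By dominated convergence, $F$ is càdlàg in $t$, with left limits $\int x_{t-}\,\nu_o(dx)$.

The history $O_i$ is a function of $X$ and of the part of $S$ that it records. Since $X$ is independent of $S$, conditioning on the rest of $S$ leaves $\nu_{O_i}$ unchanged. This gives (1), and the tower property gives the formula for $\hat X$. Finally, (2) holds because $X_{t_i-}=X_{t_i}$ and because $O_i$ contains $M_i\odot X_{t_i}$. ■

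### 3.3 The Inputs

A history $o$ defines a path in $\mathbb R^{2d+1}$ on $[0,\tau(o)]$, linear between observation times. At $t_j$ its coordinates are the latest observed value of each coordinate of $X$, the number of observations of each coordinate so far, and $t_j$ (Andersson et al., 2024). Its signature up to level $m$ consists of the integrals

$$\int_{s_1<\dots<s_r}dx^{1}_{s_1}\cdots dx^{r}_{s_r},\qquad r\le m,$$

where $x^1,\dots,x^r$ range over the coordinates of the path. Let $\xi_m(o)$ be the vector formed by $\tau(o)$, $X_0$ and these integrals.

The thesis takes as given that $X_0$ and the signature carry the available information. The following is all that we need.

**Lemma 2** *The maps $\xi_m$ are continuous, and together they separate histories.*

**Proof** The signature terms of a piecewise linear path are polynomials in its increments, which gives continuity. For each coordinate $x$, they include $\int_0^{\tau(o)}s^r\dot x_s\,ds/r!$ for all $r\ge0$. Polynomials are dense in $L^2[0,\tau(o)]$, so the $\xi_m$ determine the path. Since masks are non-zero, the observation times are exactly the times at which all counts are integers. The masks and values can be read off there. ■

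### 3.4 Architecture and Objective Function

Let $\tilde{\mathcal N}$ be a class of feedforward networks with fixed Lipschitz activations. As in the thesis, it contains the identity and approximates continuous maps uniformly on compact sets (see Hornik, 1991). A *bounded output network* is a member of $\tilde{\mathcal N}$ followed by the projection $\Gamma_\gamma$ onto the centred ball of trainable radius $\gamma\ge0$.

The PD-NJ-ODE uses two bounded output networks $\rho,f$ and a readout $g:\mathbb R^{d_H}\to\mathbb R^d$. Starting from $H_{0-}=0$, it is given by

$$H_{t_i}=\rho(H_{t_i-},\xi_m(O_i)),\qquad \dot H_t=f(H_t,t,\xi_m(O_{\kappa(t)})),\qquad Y_t=g(H_t),$$

where the ODE holds between observations. If both radii are at most $\gamma$, then

$$|H_t|\le\gamma(1+T).\tag{3}$$

For parameters $\theta$, let $h_\theta(t,o)$ be the latent state at time $t$ when the model receives $o$ and nothing further. By continuous dependence for Lipschitz ODEs, it is continuous in $(t,o)$ and in the parameters of a fixed architecture. We have

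$$Y^\theta_t=g(h_\theta(t,O_{\kappa(t)})),\qquad Y^\theta_{t_i-}=g(h_\theta(t_i,O_{i-1})).\tag{4}$$

Let $\lambda\ge0$, and let $l:\mathbb R^d\to[0,\infty)$ be continuous and zero on $Q$. With empty averages set to zero, the objective functions are

$$\Psi(Z)=\mathbb E\Big[\frac1n\sum_{i=1}^n\big(|M_i\odot(X_{t_i}-Z_{t_i})|+|M_i\odot(Z_{t_i}-Z_{t_i-})|\big)^2\Big],$$

$$\Psi'(Z)=\Psi(Z)+\lambda\,\mathbb E\int_0^Tl(Z_t)\,dt.$$

Put $\Phi(\theta)=\Psi'(Y^\theta)$. Let $\hat\Phi_N$ be the corresponding average over $N$ independent copies of $(X,S)$.

The set $\Theta_m$ consists of the parameters whose widths, depths, signature level, weight norms and radii are at most $m$. These sets increase and exhaust all parameters. Each is a finite union of compact sets, and we take $m$ large enough that it is non-empty.

### 3.5 Some Standard Facts

Besides the basic convergence theorems, we use three classical results.

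- **Lusin.** Given a finite Borel measure on a locally compact separable metric space, a Borel map into $\mathbb R^r$ has continuous restrictions to compact sets with complements of arbitrarily small measure.
- **Stone–Weierstrass.** An algebra of continuous real functions on a compact metric space is uniformly dense if it contains the constants and separates points.
- **Uniform law of large numbers** (Jennrich, 1969). Averages of i.i.d. random continuous functions on a compact subset of $\mathbb R^r$ converge uniformly to their mean almost surely, provided the supremum norm is integrable.

## 4. Smoothing Approach

We now treat the three techniques together.

### 4.1 Setting

With a trainable network $\tilde g\in\tilde{\mathcal N}$, the readouts are as follows. We allow any $\lambda\ge0$ in each case.

- **Optimal projection:** $g=P\circ\tilde g$, where $P$ is the nearest-point projection onto $Q$.
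- **Vertex approach:** $Q=\operatorname{conv}(v_1,\dots,v_V)$, $d_H=V$, and $g(a)=\sum_je^{a_j}v_j\big/\sum_je^{a_j}$.
- **Additional loss term:** $g=\tilde g$.

**Theorem 3** *Under Assumption 1, the following hold for each of the three models. Let $\theta_m$ and $\theta_{m,N}$ minimise $\Phi$ and $\hat\Phi_N$ over $\Theta_m$, respectively.*

*(a) We have $\Phi(\theta_m)\to\min_{\mathbb D}\Psi'=\Psi'(\hat X)$. Moreover, some sequence of model outputs converges to $\hat X$ in every $d_k$.*

*(b) Almost surely, as $N\to\infty$, $\hat\Phi_N\to\Phi$ uniformly on $\Theta_m$, and both $\Phi(\theta_{m,N})$ and $\hat\Phi_N(\theta_{m,N})$ tend to $\Phi(\theta_m)$. There is a deterministic increasing sequence $(N_m)$ with $\Phi(\theta_{m,N_m})\to\Psi'(\hat X)$ almost surely.*

*(c) If Assumption 2 also holds, then $\hat X$ is the unique minimiser of $\Psi'$ up to indistinguishability. For every $k$, we have $d_k(Y^{\theta_m},\hat X)\to0$ and, almost surely, $d_k(Y^{\theta_{m,N_m}},\hat X)\to0$.*

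Here $\Phi$ and $d_k$ are evaluated with the trained parameters held fixed, and "almost surely" refers to the training data.

When constructing good parameters, we take $d_H=d$ and $\tilde g=\mathrm{id}$ in the first and third models. In every case, $g$ is then a fixed continuous map with

$$Q\subset\overline{g(\mathbb R^{d_H})}.\tag{5}$$

For the vertex approach, this holds because $g$ attains every convex combination with strictly positive weights.

### 4.2 Proving the Convergence Results

We collect all the points at which the loss evaluates the model into one measure $\mu$ on $\Lambda$:

$$\int\psi\,d\mu=\mathbb E\Big[\frac1n\sum_{i=1}^n\big(\psi(t_i,O_i)+\psi(t_i,O_{i-1})\big)+\int_0^T\psi(t,O_{\kappa(t)})\,dt\Big].$$

Its mass is at most $2+T$. By (1) and Jensen's inequality, $\int|F|^2d\mu\le(2+T)\,\mathbb E[(X^*)^2]$. For bounded Borel $h:\Lambda\to\mathbb R^{d_H}$, put

$$J(h)=\int\big(|g(h)-F|^2+l(g(h))\big)\,d\mu.$$

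Call $h$ a *bounded limit* of $(h_j)$ if the $h_j$ are uniformly bounded and converge to $h$ $\mu$-almost everywhere. In that case $J(h_j)\to J(h)$, since the integrands are dominated by a constant plus $2|F|^2$.

**Proposition 4** *We have $\inf_\theta J(h_\theta)=0$.*

**Proof** *Step 1: finitely many values.* Let $a_1,a_2,\dots$ be dense in $\mathbb R^{d_H}$. Let $h_j(t,o)$ be the first point among $a_1,\dots,a_j$ that minimises

$$|g(a)-F(t,o)|^2+l(g(a)).$$

Since $F(t,o)\in Q$ and $l$ vanishes on $Q$, this minimum decreases to zero by (5) and continuity. Dominated convergence gives $J(h_j)\to0$.

*Step 2: smoothing.* Write $C_b^1$ for the bounded functions with bounded continuous first derivatives. Let $\mathcal C$ consist of the functions $(t,o)\mapsto\varphi(t,\xi_m(o))$ with $m\in\mathbb N$ and $\varphi\in C_b^1$. Since $\xi_m$ is part of $\xi_{m+1}$, this is an algebra containing the constants. By Lemma 2, its members are continuous and separate the points of $\Lambda$.

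Let $h$ be bounded and Borel. Lusin's theorem gives compact sets $K_j$, with $\mu(\Lambda\setminus K_j)\le2^{-j}$, on which $h$ is continuous. Stone–Weierstrass gives maps $u_j$, with coordinates in $\mathcal C$, that are within $1/j$ of $h$ on $K_j$. By Borel–Cantelli, $u_j\to h$ almost everywhere. Now apply to every coordinate one fixed $C_b^1$ function that is the identity on $[-\sup|h|,\sup|h|]$. This exhibits $h$ as a bounded limit of maps with coordinates in $\mathcal C$.

*Step 3: networks.* Let $u(t,o)=\varphi(t,\xi_m(o))$ be such a map. Abbreviate $\xi=\xi_m(o)$, and recall that $\tau=\tau(o)$ is an entry of $\xi$. Then

$$u(t,o)=\varphi(\tau,\xi)+\int_\tau^t\partial_t\varphi(s,\xi)\,ds.\tag{6}$$

Let $\gamma$ bound $|\varphi|$ and $|\partial_t\varphi|$. Choose networks $\rho_j$ and $f_j$ that approximate

$$(a,\xi)\mapsto\varphi(\tau,\xi)\qquad\text{and}\qquad(a,t,\xi)\mapsto\partial_t\varphi(t,\xi)$$

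within $1/j$ on the centred balls of radius $j$. Composing with $\Gamma_\gamma$ does not increase these errors, because $\Gamma_\gamma$ is 1-Lipschitz and fixes the targets.

The resulting latent states are uniformly bounded by (3). Hence, for fixed $o$ and large $j$, all network inputs from time $\tau(o)$ onwards lie in those balls. By (6), the latent state is then within $(1+T)/j$ of $u(t,o)$. Thus $u$ is a bounded limit of maps $h_\theta$.

Steps 2 and 3 show that $\inf_\theta J(h_\theta)\le J(h)$ for every bounded Borel $h$. Step 1 finishes the proof. ■

It remains to compare $J$ with the loss. For a process $Z$, write $Z^+=(Z_{t_i})_i$ and $Z^-=(Z_{t_i-})_i$. On such sequences we use the Hilbert seminorm given by

$$\|U\|^2=\mathbb E\Big[\frac1n\sum_{i=1}^n|M_i\odot U_i|^2\Big].$$

**Proposition 5** *For every $Z\in\mathbb D$,*

$$\Psi(\hat X)+\|Z^--\hat X^-\|^2\le\Psi(Z)\le\Big(\Psi(\hat X)^{1/2}+2\|Z^+-\hat X^+\|+\|Z^--\hat X^-\|\Big)^2.$$

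**Proof** By (2), $X^+$ and $\hat X^+$ agree under the masks, so $\Psi(\hat X)=\|X^+-\hat X^-\|^2<\infty$. For the upper bound, insert $\hat X_{t_i}$ and $\hat X_{t_i-}$ between $Z_{t_i}$ and $Z_{t_i-}$, and apply Minkowski's inequality.

For the lower bound we may assume $\Psi(Z)<\infty$. Then

$$\Psi(Z)\ge\|X^+-Z^-\|^2=\|X^+-\hat X^-\|^2+\|\hat X^--Z^-\|^2.$$

The first step is the triangle inequality. In the second, the cross term vanishes. Indeed, $n$, $M_i$ and $\hat X_{t_i-}-Z_{t_i-}$ are functions of $(O_{i-1},S)$, given which $X_{t_i}-\hat X_{t_i-}$ has mean zero by (1) and (2). ■

**Proof of Theorem 3** On $\Theta_m$, the outputs are uniformly bounded by (3). The loss of one sample is therefore continuous in $\theta$ and at most $C_m(1+X^*)^2$ for a constant $C_m$. In particular, $\Phi$ and $\hat\Phi_N$ attain their minima.

(a) Since $\hat X$ lies in $Q$, we have $\Psi'(\hat X)=\Psi(\hat X)$. By Proposition 5, this is the minimum of $\Psi'$. The same proposition, with (2) and (4), gives

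$$\Phi(\theta)\le\big(\Psi(\hat X)^{1/2}+3J(h_\theta)^{1/2}\big)^2+\lambda J(h_\theta).$$

By Cauchy–Schwarz, we also have

$$\mathbb P(n\ge k)\,d_k(Y^\theta,\hat X)\le\big(\mathbb E[n]\,J(h_\theta)\big)^{1/2}.$$

Both claims follow from Proposition 4, since each $\theta$ belongs to $\Theta_m$ for all large $m$.

(b) The uniform law of large numbers gives $\varepsilon_{m,N}:=\sup_{\Theta_m}|\hat\Phi_N-\Phi|\to0$ almost surely. Both $\Phi(\theta_{m,N})$ and $\hat\Phi_N(\theta_{m,N})$ are within $2\varepsilon_{m,N}$ of $\Phi(\theta_m)$. Choose increasing $N_m$ with $\mathbb P(\varepsilon_{m,N_m}>1/m)\le2^{-m}$, and apply Borel–Cantelli and (a).

(c) For $Z\in\mathbb D$, the difference $\Delta=Z_{t_k-}-\hat X_{t_k-}$ is a function of $(t_k,O_{k-1})$. Assumption 2, the independence of $X$ and $S$, and Cauchy–Schwarz give

$$p_k\,\mathbb E\big[1_{\{n\ge k\}}|\Delta|\big]\le\mathbb E\Big[1_{\{n\ge k\}}\sum_{j=1}^dM_{k,j}|\Delta_j|\Big]\le\sqrt{d\,\mathbb E[n]}\;\|Z^--\hat X^-\|.$$

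By Proposition 5, $d_k(Z,\hat X)^2$ is therefore at most a constant, independent of $Z$, times $\Psi'(Z)-\Psi'(\hat X)$. This proves uniqueness, and convergence follows from (a) and (b). ■

### 4.3 Discussion

The three techniques differ only in the check of (5). The boundary of a polytope needs no attention, because Step 1 selects latent values by their cost and never inverts the readout. The penalty needs no growth bound, because Step 1 controls it directly and each later limit is bounded.

The only function that we differentiate is $\varphi$, which we choose ourselves. Assumptions 4, 7 and 8 of the thesis, and the last item of its Assumption 9, are thus unnecessary. So is the generalised derivative of Krach et al. (2026). For example, Theorem 3 applies when $X$ is the Cantor function on $[0,1]$.

## 5. Dropping the Extra Coordinates

The thesis describes the interpolated path without mentioning time or counts. Some such coordinate is implicit in its signature argument, as the signature of a scalar path depends only on the total increment. For completeness, we show that the theorem also holds if the description is taken literally. Section 4 does not depend on this.

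### 5.1 Setting

Suppose that the path has only its $d$ value coordinates. At time $t_i$, the inputs still provide $z_i=(t_i,x_i)$. Here $x_i$, the vector of latest observed values, is $X_0$ plus the first signature level.

The setting of the thesis, with its Assumption 4 or 8, makes $\hat X_t$ a measurable function of $t$, the last observation time and the interpolated path, continuous in $t$. By Proposition 1, this implies the following.

**Assumption 3** *The function $F$ agrees $\mu$-almost everywhere with a Borel function of $t$ and the finite sequence $(z_0,\dots,z_i)$.*

We use a latent state $(a,c)$, where the readout ignores the scalar $c$. For the vertex approach, take $a=(H_j-H_V)_{j<V}$ and $c=H_V$, so that $d_H$ is still $V$.

For the other two models, take $d_H=d+1$ and $\tilde g(a,c)=a$. At the end, this map can be replaced by a network that approximates it on the bounded set of latent states. The change in $J$ is arbitrarily small.

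### 5.2 Proving the Convergence Results

**Proposition 6** *Under Assumption 3, Theorem 3 also holds for these inputs.*

**Proof** Only Proposition 4 needs attention. Its Step 1 gives a bounded target $h$ for $a$, with $J(h)$ small. This target is a function of $F$, and hence almost everywhere of $(t,z_0,\dots,z_i)$.

Enumerate the rational balls in $\mathbb R^{1+d}$. For $r\ge1$, put $b=2^r+1$, and let $q(z)\in\{1,\dots,b-1\}$ record which of the first $r$ balls contain $z$. Define

$$c_{-1}=0,\qquad c_i=(c_{i-1}+q(z_i))/b\in[0,1].$$

The base-$b$ digits of $c_i$ are $q(z_i),\dots,q(z_0)$, followed by zeros. As $r$ grows, the $\sigma$-algebras on $\Lambda$ generated by $(t,c_i)$ therefore increase to the one generated by $(t,z_0,\dots,z_i)$.

By martingale convergence, $h$ is a bounded limit of Borel functions of $(t,c_i)$. By Step 2, applied on $\mathbb R^2$, each of these is a bounded limit of functions $\varphi(t,c_i)$ with $\varphi\in C_b^1$. Step 2 also approximates $q$ by continuous functions, almost everywhere for the measure $\sum_i2^{-i}\mathbb P(z_i\in\cdot\,,\,i\le n)$. We clamp these to $[1,b-1]$, and the corresponding codes converge $\mu$-almost everywhere. It thus suffices to reach $\varphi(t,c_i)$ when $q$ is continuous.

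The pair $(\varphi(t,c_i),c_i)$ is exactly the latent path for the bounded continuous maps

$$\rho^*(a,c,z)=(\varphi(t,c'),c'),\qquad f^*(a,c,t)=(\partial_t\varphi(t,c),0).$$

Here $z=(t,x)$ and $c'=(\bar c+q(z))/b$, where $\bar c$ is $c$ clamped to $[0,1]$. Approximate these maps by networks as in Step 3, so that the states are uniformly bounded.

Fix a history, and suppose that the last latent coordinate converges to $c_{i-1}$ just before $t_i$. This is true for $i=0$. Since $\rho^*$ is continuous and ignores $a$, the state at $t_i$ converges to $(\varphi(t_i,c_i),c_i)$. Until the next observation, $\dot c\to0$ uniformly. Hence $c\to c_i$ and $\dot a\to\partial_t\varphi(t,c_i)$ uniformly, and so $a\to\varphi(t,c_i)$. By induction on $i$, the function $\varphi(t,c_i)$ is a bounded limit of the $a$-components of model states. ■

## 6. Conclusion

The convergence of all three constrained models follows from one approximation argument and one comparison of losses. Smoothing the target before differentiating removes the regularity assumptions on the conditional expectation, along with the estimates that relied on them. Like the original result, the theorem concerns global minimisers and gives no rate. Rates under additional regularity, and guarantees for gradient-based training, are natural directions for further work.
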